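# Sharp variance limits for adaptive threshold sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive threshold sampling gives unbiased Horvitz-Thompson estimates of sums whenever each item's threshold can be computed without its own priority. Such leave-one-out rules may create arbitrary dependence among the thresholds. We determine how much variance this freedom can remove.

For positive values $x_i$ with total $S$, every leave-one-out rule with expected sample size at most $k$ gives an estimate of the total with variance at least $\frac89 S^2/k-\sum_i x_i^2$. The constant is sharp. When $k\to\infty$ and $\max_i x_i=o(S/k)$, we construct rules that never output more than $k$ items and have $8/9+o(1)$ times the variance of priority sampling. In the same regime we find the optimal constant for random subsets of every density. For arbitrary positive values, we find the least variance of the total up to an additive $o(S^2/k)$.

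The constructions use hat guessing strategies and are not monotone in the priorities. We show that monotone rules never improve on the best independent sample.

## 1 Introduction

Three properties are desirable in a sample used to estimate subset sums:

- Its size respects a budget.
- Unbiased weights are easy to obtain.
- The errors of different items tend to cancel.

Ting's framework of adaptive threshold sampling [17, 18] provides the first two. An item is kept if its random priority is below a threshold, and it is weighted as though that threshold were fixed. Sums are then unbiased provided that no item influences its own threshold. We call such rules *leave-one-out* rules.

The third property is less well understood. Priority sampling [11] has uncorrelated weights, as do the rules satisfying Ting's stronger condition of 2 substitution compatibility. Outside the framework, VarOpt sampling [6] achieves complete cancellation and estimates the total with no error. A leave-one-out rule may use all the data and all the other priorities to set each threshold, so one might expect it to be able to do the same.

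We show that it cannot, although it can beat priority sampling by a constant factor. Suppose that the sample size $k$ is large and every item holds a share $o(1/k)$ of the total. Consider a query that contains each item independently with probability $\theta\in(0,1]$. The least average variance of the Horvitz-Thompson estimate under a leave-one-out rule, divided by that of priority sampling, tends to

$$\kappa(\theta)=\frac{2\left(2+\sqrt{1-\theta^2}\right)^2}{9\left(1+\sqrt{1-\theta^2}\right)}. \tag{1}$$

This is less than 1 for every $\theta>0$, and $\kappa(1)=8/9$. To our knowledge, the ratio was previously known only to lie between $1-\theta$, the optimum over all sampling designs [16], and 1. In particular, no positive lower bound was known for the total.

Both bounds come from one principle. An item with a random threshold $T$ has relative variance $\mathbb E[1/T]-1$. Dependence among the thresholds can reduce its contribution to the variance of the total to $\mathbb E[1/\max(T,T')]-1$, where $T'$ is an independent copy of $T$, and no further.

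The lower bounds hold for every $k$ and allow unlimited computation. The matching constructions are asymptotic and use the data values. Their budget applies to the final sample, and they hold more than $k$ items while choosing it.

Section 2 gives the setting and earlier work. Section 3 rules out monotone rules and gives a small example of cancellation. Section 4 proves the lower bounds, and section 5 attains them. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $x_i,\ S,\ Q$ | Values, their sum, and their sum of squares |
| $p_i$ | $kx_i/S$ |
| $U_i,\ \tau_i$ | Uniform priority and threshold of item $i$ |
| $\pi_i,\ W_i$ | Inclusion probability and estimation weight |
| $\Sigma V,\ V\Sigma$ | Sum of item variances and variance of the total |
| $P_k$ | Least variance under independent sampling |

Table 1: Symbols

## 2 Background

### 2.1 Leave-one-out thresholds

Fix positive values $x_1,\dots,x_n$ and an integer $1\le k<n$. A continuous priority becomes uniform after applying its cdf, so we take the priorities $U_1,\dots,U_n$ to be independent and uniform on $(0,1)$. Let $\xi$ be an independent random seed.

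**Definition 1** (Leave-one-out rule). *A leave-one-out rule consists of measurable thresholds $\tau_i=\tau_i(U_{-i},\xi)\in(0,1]$, which may depend on the data in any way. Item $i$ is sampled if $U_i<\tau_i$, and its weight is $W_i=1(U_i<\tau_i)/\tau_i$. The rule has* budget $k$ *if it always samples at most $k$ items. It has* expected budget $k$ *if the inclusion probabilities $\pi_i=\mathbb E\tau_i$ sum to at most $k$.*

This is the case $v=1$ of Ting's leave-$v$-out construction [17, Theorem 8], called 1-substitutability in [18]. It includes rank conditioning for bottom-$k$ samples [7] and the 1-good thresholds of [9]. The recalibrated Horvitz-Thompson estimator of [18] also has this form whenever its thresholds are positive.

Our results concern these rules and the estimates $\sum_{i\in I}x_iW_i$. They do not cover other estimators, or schemes assumed only to satisfy the density factorization in [17, Definition 1].

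Integrating over $U_i$ gives

$$\mathbb E(W_i\mid U_{-i},\xi)=1,\qquad \operatorname{Var}W_i=\mathbb E[1/\tau_i]-1. \tag{2}$$

We assume $\mathbb E[1/\tau_i]<\infty$, since otherwise every subset containing $i$ has infinite variance. Write $\hat S=\sum_ix_iW_i$ and

$$\Sigma V=\sum_ix_i^2\operatorname{Var}W_i,\qquad V\Sigma=\operatorname{Var}\hat S,\qquad V_\theta=(1-\theta)\Sigma V+\theta\,V\Sigma .$$

Szegedy and Thorup [16] showed that the average variance of a subset containing each item independently with probability $\theta$ is $\theta V_\theta$. Thus $V\Sigma$ matters for subsets chosen after sampling, even if the sampler knows $S$.

### 2.2 Priority sampling and independent sampling

Constant thresholds give independent samples. Their least variance is

$$P_k=\min\Big\{\sum_ix_i^2(1/\pi_i-1):\ \pi\in(0,1]^n,\ \sum_i\pi_i\le k\Big\},$$

which equals $S^2/k-Q$ when all $p_i\le1$.

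Priority sampling uses $\tau_i=\min\{1,x_i\rho_i\}$, where

$$\rho_i=\text{the $k$th smallest of the values } U_j/x_j,\ j\ne i. \tag{3}$$

For $k\ge2$ its weights are uncorrelated [11], and by Szegedy's theorem [15] its variance lies between $P_k$ and $P_{k-1}$. Daliri et al. [8] give a short proof of the upper bound $S^2/(k-1)$. No unbiased design of expected size $k$ has $\Sigma V<P_k$, while systematic sampling and VarOpt achieve $\Sigma V=P_k$ and $V\Sigma=0$ together [16, 6]. Any substantial improvement on priority sampling must therefore come from negative covariances.

## 3 Negative covariances

### 3.1 Monotone rules

Call a rule *monotone* if, for each seed, every $\tau_i$ is nondecreasing in every other priority. Bottom-$k$ thresholds are monotone, and so are their minima and maxima. This covers the distributed rule of [17] and multi-objective bottom-$k$ sampling [5].

**Theorem 2** (Monotone rules). *A monotone leave-one-out rule has $\operatorname{Cov}(W_i,W_j)\ge0$ for all $i,j$. If it has expected budget $k$, then $V_\theta\ge P_k$ for all $\theta\in[0,1]$.*

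*Proof.* Let $i\ne j$, and first suppose that the thresholds take finitely many values. Condition on everything except $U_i,U_j$, so that $\tau_i=f(U_j)$ and $\tau_j=g(U_i)$ with $f,g$ nondecreasing. Let $s,t$ be independent and uniform on $(0,1)$. Summing over the values $a$ of $f$ and $b$ of $g$,

$$
\begin{aligned}
\mathbb E W_iW_j&=\sum_{a,b}\frac{\mathbb P(U_i<a,\ g(U_i)=b)}{a}\cdot\frac{\mathbb P(U_j<b,\ f(U_j)=a)}{b}\\
&=\mathbb E\,\#\{(a,b):g(sa)=b,\ f(tb)=a\}.
\end{aligned}
$$

The map $a\mapsto f(t\,g(sa))$ is a nondecreasing map of a finite chain into itself, so it has a fixed point. Hence $\mathbb EW_iW_j\ge1$.

In general, use the monotone thresholds $\tau_i^{(m)}=\lceil m\tau_i\rceil/m\ge\tau_i$. Their weights satisfy $\mathbb E(W_i-W_i^{(m)})^2=\mathbb E[1/\tau_i-1/\tau_i^{(m)}]$, which tends to 0 by dominated convergence. So the covariances converge. Finally, $V_\theta\ge\Sigma V\ge P_k$ by (2) and Jensen's inequality. □

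### 3.2 A rule with two thresholds

A leave-one-out rule is a strategy in a hat guessing game, since each item sees every priority except its own. The following example adapts the two color strategy of Ben-Zwi, Newman and Wolfovitz [3, 4], restated in terms of inversions.

Take all $x_i=1$, let $k\le5n/6$, and put $a=3k/(5n)$. Give item $j$ color 1 if $U_j<a$, color 2 if $a\le U_j<2a$, and no color otherwise.

To find $\tau_i$, list the colors of the other items in index order and insert the number $3/2$ at the position of $i$. Let $I_i$ count the pairs in this list whose earlier entry is strictly larger than the later one. With $\xi$ uniform on $\{0,1,2\}$, set $\tau_i=a$ if $I_i\equiv\xi\pmod3$, and $\tau_i=2a$ otherwise.

**Proposition 3** (Two thresholds). *This leave-one-out rule has expected budget $k$, and*

$$V\Sigma\le\frac{25}{27}\frac{n^2}{k}-n+\frac{100}{81}\frac{n^2}{k^2}.$$

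*In particular, $V\Sigma<P_k$ when $k\ge17$.*

*Proof.* We have $\mathbb E\tau_i=5a/3=k/n$. Let $I$ count the inversions in the true list of colors. If $i$ has color 1, then $I_i-I$ is the number of later items of color 1. If $i$ has color 2, then $I_i-I$ is the number of earlier items of color 2. Within each color, the $I_i$ are therefore consecutive integers.

It follows that $N_c/3+e_c$ of the $N_c$ items of color $c$ receive threshold $a$, where $|e_c|\le2/3$ and $\mathbb E(e_c\mid U)=0$. Thus

$$\hat S=\frac{2N_1+N_2}{3a}+\frac{e_1-e_2}{2a}.$$

The two terms are uncorrelated. The first has variance $5n/(9a)-n$, and the second has variance at most $4/(9a^2)$. □

## 4 Lower bounds

In the example, cancellation left behind a sum of independent terms. We now show that every rule leaves such a sum.

For a bounded positive random variable $T$ with an independent copy $T'$, define

$$A(T)=\mathbb E\frac1T-1,\qquad H(T)=\mathbb E\frac1{\max(T,T')}-1,\qquad \varphi_T(u)=\mathbb E\frac{1(u<T)}{T}.$$

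We call $\varphi_T$ the *profile* of $T$. It satisfies $0\le\varphi_T\le1+A(T)$. Integrating over $u>0$ and using Fubini's theorem gives

$$\int\varphi_T=1,\qquad\int u\,\varphi_T=\frac{\mathbb ET}{2},\qquad\int\varphi_T^2=1+H(T). \tag{4}$$

### 4.1 Projection onto single priorities

Ting [17, Section 5.2] discusses Hájek's projection [14] for statistics of the data. We apply it to the priorities.

**Lemma 4** (Projection). *For every leave-one-out rule and all real $a_1,\dots,a_n$,*

$$\operatorname{Var}\Big(\sum_ia_iW_i\Big)\ge\sum_ia_i^2H(\tau_i).$$

*Proof.* Let $X=\sum_ja_j(W_j-1)$ and $X_i=\mathbb E(X\mid U_i)$. For $j\ne i$, equation (2) gives $\mathbb E(W_j\mid U_i)=1$. Since $\tau_i$ is independent of $U_i$, we get $X_i=a_i(\varphi_{\tau_i}(U_i)-1)$. Hence $\mathbb EX_i^2=a_i^2H(\tau_i)$ by (4). The $X_i$ are independent and centered, and $\mathbb EXX_i=\mathbb EX_i^2$. Therefore

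$$0\le\mathbb E\Big(X-\sum_iX_i\Big)^2=\mathbb EX^2-\sum_i\mathbb EX_i^2.\qquad□$$

### 4.2 The best distribution for a threshold

Randomizing a constant threshold increases $A$, but it can decrease $H$. To describe the best choice, let

$$\psi(\pi)=\begin{cases}\dfrac{8}{9\pi}-1,&0<\pi\le2/3,\\[2mm]3(1-\pi)^2,&2/3\le\pi\le1.\end{cases}$$

This function is convex and decreasing. The next argument is of the kind used to find optimal smoothing kernels [12].

**Lemma 5** (Extremal thresholds). *Let $T\in(0,1]$ have mean $\pi$ and $A(T)<\infty$.*

*(a) For $\theta\in(0,1]$, we have $(1-\theta)A(T)+\theta H(T)\ge\kappa(\theta)/\pi-1$. For each $\pi\le2/3$, some such $T$ attains equality.*

*(b) We have $H(T)\ge\psi(\pi)$. For each $\pi\in(0,1]$, some such $T$ attains equality.*

*Proof.* (a) Write $\theta=2s/(1+s^2)$ with $s\in(0,1]$. Then $\sqrt{1-\theta^2}=(1-s^2)/(1+s^2)$, and (1) becomes

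$$\kappa(\theta)=\frac{(3+s^2)^2}{9(1+s^2)}=\Big(1+\frac{s^2}3\Big)\Big(1-\frac{\theta s}3\Big).$$

Put $c=\pi/(1+s^2/3)$, $a=c(1-s)$ and $b=c(1+s)$. Let $T_*$ have density $t/(2sc^2)$ on $[a,b]$. Its mean is $\pi$, and its profile is the trapezoid

$$\varphi_*=\min\{1/c,\ \ell_+\},\qquad \ell(u)=\frac{b-u}{2sc^2}.$$

Consequently

$$1+A(T_*)=\frac1c,\qquad1+H(T_*)=\frac{1-s/3}{c}, \tag{5}$$

so $T_*$ gives equality in (a). Since $b\le3\pi/2$, it takes values in $(0,1]$ when $\pi\le2/3$.

We now compare $T$ with $T_*$, for any $\pi$. Let $D=\varphi_T-\varphi_*$, and write

$$\varphi_*=\ell+(-\ell)_+-r,\qquad r=(\ell-1/c)_+.$$

By (4), $\int D\ell=0$. Also $\int D\,(-\ell)_+\ge0$, because $\varphi_*$ vanishes where $\ell<0$. The function $r$ is supported on $[0,a]$, where $D\le A(T)-A(T_*)$, and

$$\int r=\frac{(1-s)^2}{4s}=\frac{1-\theta}{2\theta}.$$

It follows that

$$H(T)-H(T_*)=\int D^2+2\int D\varphi_*\ge-\frac{1-\theta}{\theta}\big(A(T)-A(T_*)\big),$$

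which proves (a).

(b) For $\pi\le2/3$, take $\theta=1$ in (a). For $\pi\ge2/3$, equation (4) gives $\int_0^1(\varphi_T-1)(1-2u)\,du=1-\pi$. By Cauchy-Schwarz,

$$H(T)=\int_0^1(\varphi_T-1)^2\ge3(1-\pi)^2.$$

For equality, let $T=1$ with probability $3\pi-2$, and otherwise draw $T$ from the density $2t$ on $(0,1)$. Its mean is $\pi$ and its profile is $1+3(1-\pi)(1-2u)$ on $(0,1)$. □

Define the analogue of $P_k$ by

$$\Psi_k=\min\Big\{\sum_ix_i^2\psi(\pi_i):\ \pi\in(0,1]^n,\ \sum_i\pi_i\le k\Big\}.$$

**Theorem 6** (Variance lower bound). *For every leave-one-out rule and all real $a_1,\dots,a_n$,*

$$\operatorname{Var}\Big(\sum_ia_iW_i\Big)\ge\sum_ia_i^2\psi(\pi_i). \tag{6}$$

*If the rule has expected budget $k$, then $V\Sigma\ge\Psi_k$, and for every $\theta\in(0,1]$,*

$$V_\theta\ge\kappa(\theta)\frac{S^2}{k}-Q.$$

*Proof.* Lemmas 4 and 5(b) give (6), and hence $V\Sigma\ge\Psi_k$. Equation (2) and lemmas 4 and 5(a) give $V_\theta\ge\kappa(\theta)\sum_ix_i^2/\pi_i-Q$. By Cauchy-Schwarz, $\sum_ix_i^2/\pi_i\ge S^2/k$. □

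Inequality (6) applies to every linear query, including one known before sampling. When the inclusion probabilities are small, each query retains at least about $8/9$ of the variance it would have under independent sampling with those probabilities.

## 5 Sampling designs that attain the bounds

We now show that lemma 4 is asymptotically tight for arbitrary threshold distributions, even when the budget must hold on every outcome.

### 5.1 Balanced guessing

Consider finitely many players. Player $i$ has a color $c_i\in\{1,\dots,q_i\}$, where $q_i\le q$. A *strategy* assigns that player a level $\ell_i(c_{-i})\in\{1,\dots,q_i\}$ depending only on the other colors.

Feige [13] and Aggarwal et al. [1] obtain hat guessing strategies by rounding fractional ones. We follow that approach, using the rounding argument of Beck and Fiala [2] with mean preserving steps as in the cube method [10].

**Lemma 7** (Balanced guessing). *For each player, fix a distribution $h_i$ on levels and two payoffs $g_i^1(c,\ell),g_i^2(c,\ell)\in[0,1]$. There is a random strategy such that $\ell_i(c_{-i})$ has distribution $h_i$ for every $i$ and $c_{-i}$, and such that always*

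$$\Big|\sum_ig_i^r\big(c_i,\ell_i(c_{-i})\big)-\sum_i\sum_\ell h_i(\ell)\,g_i^r(c_i,\ell)\Big|\le2q$$

*for every coloring $c$ and $r=1,2$.*

*Proof.* Call a pair $(i,c_{-i})$ a *view*. Each view belongs to at most $q$ colorings. Give it a probability vector $y_{i,c_{-i}}$ on levels, initially $h_i$, and set

$$L_c^r(y)=\sum_i\sum_\ell y_{i,c_{-i}}(\ell)\,g_i^r(c_i,\ell).$$

A view is *open* if its vector has at least two positive entries. A coloring is *crowded* if more than $2q$ of its views are open.

Suppose that $N\ge1$ views are open. Then fewer than $N/2$ colorings are crowded. Consider perturbations of $y$ that are supported on the positive entries of open views and sum to zero within each view. They form a space of dimension at least $N$. Some nonzero perturbation $v$ therefore preserves both forms $L_c^1,L_c^2$ for every crowded $c$.

Take the largest $\alpha,\beta>0$ for which $y+\alpha v$ and $y-\beta v$ are nonnegative. Move to the first with probability $\beta/(\alpha+\beta)$, and to the second otherwise. This preserves the mean of $y$ and permanently sets another entry to zero.

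After boundedly many steps, every view has a unit vector, which specifies its level. Since means were preserved, that level has distribution $h_i$. Each $L_c^r$ is unchanged while $c$ is crowded. Afterwards at most $2q$ players' contributions can change, and each stays in $[0,1]$. □

### 5.2 The construction

**Theorem 8** (Attainment). *For every $\varepsilon>0$ there is a $k_0$ with the following property. Let $n>k\ge k_0$, let $x_1,\dots,x_n>0$, and let $T_1,\dots,T_n\in(0,1]$ be random variables with $\sum_i\mathbb ET_i\le k$. Then some leave-one-out rule with budget $k$ satisfies both*

$$\Sigma V\le\sum_ix_i^2A(T_i)+\varepsilon\frac{S^2}k,\qquad V\Sigma\le\sum_ix_i^2H(T_i)+\varepsilon\frac{S^2}k.$$

*Proof.* Choose $0<\delta\le\min\{1/2,\varepsilon/3\}$ with $1/\delta$ an integer, and put

$$\gamma=\frac\delta4,\qquad q=\frac1{\gamma\delta},\qquad B=4q^4,\qquad m=\frac S{\gamma k}.$$

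Constants in $O_\delta(\cdot)$ depend only on $\delta$.

*Step 1: Discretize the thresholds.* Let

$$G_i=\Big(\frac1{T_i}+\frac\delta{p_i}\Big)^{-1},\qquad\tilde T_i=\min\Big\{1,\ \gamma p_i\Big\lceil\frac{G_i}{\gamma p_i}\Big\rceil\Big\}.$$

Since $G_i<p_i/\delta=q\gamma p_i$, the variable $\tilde T_i$ takes at most $q$ values, all at most $p_i/\delta$. Also $G_i\le\tilde T_i\le G_i+\gamma p_i$.

The inequality $(t+\delta p)(p+\delta t)\ge(1+\delta)^2tp$ gives $G_i\le(T_i+\delta p_i)/(1+\delta)^2$. As $\sum_ip_i=k$,

$$\sum_i\mathbb E\tilde T_i\le\frac k{1+\delta}+\gamma k\le\Big(1-\frac\delta3\Big)k. \tag{7}$$

Moreover, $\tilde T_i$ is a nondecreasing function of $T_i$ with $1/\tilde T_i\le1/T_i+\delta/p_i$. Replacing $T_i$ by $\tilde T_i$ therefore increases each of $\sum_ix_i^2A(T_i)$ and $\sum_ix_i^2H(T_i)$ by at most $\sum_ix_i^2\delta/p_i=\delta S^2/k$.

*Step 2: Balance within blocks.* We define preliminary thresholds $\sigma_i$. If $\gamma p_i\ge1$, then $\tilde T_i=1$, and we set $\sigma_i=1$. Call the other items *light*. They satisfy $x_i/\tilde T_i\le m$.

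For a light item, let $t_{i1}<\dots<t_{iq_i}$ be the values of $\tilde T_i$, and let $h_i$ give their probabilities. Call the item a *candidate* if $U_i<t_{iq_i}$. Its color is then the least $c$ with $U_i<t_{ic}$. The set $J$ of candidates has $\mathbb E|J|\le k/\delta$.

For every set of at most $B$ light items, let the seed contain an independent strategy from lemma 7, with payoffs

$$g_i^1(c,\ell)=1(c\le\ell),\qquad g_i^2(c,\ell)=1(c\le\ell)\frac{x_i}{m\,t_{i\ell}}.$$

For a light item $i$, list $J\cup\{i\}$ in index order and cut it into blocks of size $B$, allowing a shorter last block. Apply the strategy of the block containing $i$ to the colors of its other members. If it gives $i$ the level $\ell$, set $\sigma_i=t_{i\ell}$.

This definition does not use $U_i$. Conditional on $U$, the threshold $\sigma_i$ has the distribution of $\tilde T_i$. The preliminary rule thus has $\Sigma V=\sum_ix_i^2A(\tilde T_i)$, and its estimate $\hat S^0$ satisfies

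$$\mathbb E(\hat S^0\mid U)=\sum_ix_i\varphi_{\tilde T_i}(U_i).$$

By (4), this conditional mean has variance $\sum_ix_i^2H(\tilde T_i)$.

All candidates use the same partition of $J$, and light items outside $J$ are never sampled. Given $U$, the difference $\hat S^0-\mathbb E(\hat S^0\mid U)$ is therefore a sum of at most $|J|/B+1$ independent centered block errors. Lemma 7 bounds each in absolute value by $2qm$. Hence

$$
\begin{aligned}
\operatorname{Var}\hat S^0&\le\sum_ix_i^2H(\tilde T_i)+4q^2m^2\Big(\frac k{\delta B}+1\Big)\\
&=\sum_ix_i^2H(\tilde T_i)+\delta\frac{S^2}k+O_\delta\Big(\frac{S^2}{k^2}\Big).
\end{aligned}
\tag{8}
$$

*Step 3: Enforce the budget.* Let $\bar F_i(u)=\mathbb P(\tilde T_i>u)$ and

$$Y_i=\bar F_i(U_i)+\frac{2q}B\,1(i\in J).$$

Each $Y_i$ lies in $[0,2]$ and depends only on $U_i$. By lemma 7 for the first payoff, the preliminary sample has at most $\sum_iY_i+2q$ items. With $\rho_i$ from (3), define

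$$\tau_i=\begin{cases}\min\{\sigma_i,\ x_i\rho_i\},&\text{if }\sum_{j\ne i}Y_j>k-2q-2,\\ \sigma_i,&\text{otherwise.}\end{cases} \tag{9}$$

This is again a leave-one-out rule. If $\sum_jY_j\le k-2q$, the preliminary sample already fits the budget, and (9) can only remove items. Otherwise the first case of (9) applies to every item. The sample is then contained in the priority sample of size $k$. So the budget always holds.

Lemma 10 in the appendix shows that passing from $\sigma$ to $\tau$ increases $\Sigma V$ and $V\Sigma$ by at most $O_\delta(S^2/k^2)$. Together with step 1 and (8), the total excess is at most $2\delta S^2/k+O_\delta(S^2/k^2)$. This is at most $\varepsilon S^2/k$ for $k\ge k_0(\varepsilon)$. □

Only the strategies for the blocks that actually occur need to be generated. Given the discretized distributions, the rule uses $O(n)+O_\delta(k)$ arithmetic operations in expectation. The constant is very large, since a block can have $q^B$ colorings.

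### 5.3 The optimal variance

**Corollary 9** (Sharp limits). *Take infima over leave-one-out rules with budget $k$. As $k\to\infty$, uniformly over $n>k$ and positive values,*

$$\inf V\Sigma=\Psi_k+o(S^2/k).$$

*If also $\max_ip_i\le2/3$, then for every $\theta\in(0,1]$,*

$$\inf V_\theta=\kappa(\theta)\frac{S^2}k-Q+o(S^2/k).$$

*Proof.* Theorem 6 gives the lower bounds. For the first upper bound, apply theorem 8 to the distributions in lemma 5(b), with means that attain $\Psi_k$. For the second, use those in lemma 5(a), with means $p_i$. □

If $\max_ip_i\to0$, then $Q\le(\max_ip_i)S^2/k=o(S^2/k)$, and priority sampling has variance $(1+o(1))S^2/k$. This proves the ratio (1).

In this regime, (5) also describes the cost of cancellation. In units of $S^2/k$, the constructed rules have limiting variances

$$(\Sigma V,\ V\Sigma)=\Big(1+\frac{s^2}3,\ \ \frac89+\frac{(1-s)^3}9\Big),\qquad0<s\le1.$$

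The point with parameter $s$ minimizes $V_\theta$ for $\theta=2s/(1+s^2)$. For $s<1$, a rule with no larger $V\Sigma$ thus cannot have smaller limiting $\Sigma V$. Letting $s\to1$ shows that removing the full ninth from $V\Sigma$ requires increasing $\Sigma V$ by a third.

The gain is larger for dense samples. For equal values, convexity gives $\Psi_k=Q\,\psi(k/n)$. If $k\to\infty$ and $k/n\to f\in(0,1)$, the least $V\Sigma$ divided by that of priority sampling tends to

$$\frac{8-9f}{9-9f}\quad\text{for }f\le\frac23,\qquad\qquad3f(1-f)\quad\text{for }f\ge\frac23.$$

## 6 Conclusion

The condition that makes adaptive threshold estimates unbiased also limits their accuracy. No item can offset the average effect of another item's priority, so the Hájek projection survives under every leave-one-out rule. Balanced guessing removes almost everything else. For large samples of individually small items, the variance of the Horvitz-Thompson total can be reduced to $8/9$ of that of priority sampling, and no further. Any improvement on the best independent sample requires a rule that is not monotone.

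We leave open whether the same constant can be reached in one pass while storing only $k+o(k)$ items, with no advance knowledge of the data.

## A Proofs

**Lemma 10** (Cost of the budget). *In the proof of theorem 8, for all $k$ sufficiently large in terms of $\delta$, replacing $\sigma$ by the rule $\tau$ in (9) increases each of $\Sigma V$ and $V\Sigma$ by at most $O_\delta(S^2/k^2)$.*

*Proof.* The two rules agree outside the event $E=\{\sum_jY_j>k-2q-2\}$. By (7),

$$\mathbb E\sum_jY_j\le\Big(1-\frac\delta3+\frac{2q}{\delta B}\Big)k\le\Big(1-\frac\delta4\Big)k.$$

The $Y_j$ are independent and lie in $[0,2]$. The multiplicative Chernoff bound gives $\mathbb P(E)\le e^{-\eta k}$ for large $k$, where $\eta>0$ depends only on $\delta$.

Let $R$ be the $k$th smallest of all the values $U_j/x_j$. A union bound over sets of $k$ items gives

$$\mathbb P(R<r)\le\frac{(Sr)^k}{k!}\le\Big(\frac{eSr}k\Big)^k.$$

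For $k\ge5$, it follows that

$$\mathbb E\Big(\frac k{SR}\Big)^4\le e^4+\int_e^\infty4t^3(e/t)^5\,dt=5e^4,$$

so $\|k/R\|_4\le5S$. Since $\rho_i\ge R$, definition (9) gives

$$0\le\frac{x_i}{\tau_i}-\frac{x_i}{\sigma_i}\le\frac{1_E}R. \tag{10}$$

By (2) and Hölder's inequality, the increase in $\Sigma V$ is at most

$$S\,\mathbb E[1_E/R]\le\frac{5S^2}k\,e^{-3\eta k/4}.$$

The final sample is a subset of the preliminary sample and has at most $k$ items. So (10) gives $0\le\hat S\le\hat S^0+k/R$, and

$$|\hat S-\hat S^0|\le1_E\,(\hat S^0+k/R).$$

Now $\hat S^0\le S+m|J|$, and $|J|$ is a sum of independent indicators with total mean at most $k/\delta$. Hence $\|\hat S^0\|_4=O_\delta(S)$. Hölder's inequality yields $\|\hat S-\hat S^0\|_2=O_\delta(Se^{-\eta k/4})$.

Both estimates have mean $S$, so

$$\operatorname{Var}\hat S\le\big(\|\hat S^0-S\|_2+\|\hat S-\hat S^0\|_2\big)^2\le\operatorname{Var}\hat S^0+O_\delta(S^2e^{-\eta k/4}).$$

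Both increases are therefore $O_\delta(S^2/k^2)$. □
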